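# Non-Separable Mixtures and an Exponential Lower Bound in Post Nonlinear Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szabó, Póczos, Szirtes and Lőrincz gave conditions under which Post Nonlinear Independent Subspace Analysis (PNL-ISA) has only the ambiguities of the linear problem. We establish two limits of this result. First, we construct two square PNL-ISA models with identical observations and different sources. In both, every sensor mixes every component, and all components are irreducible and have smooth densities. One model has 2 components and the other has any prescribed number $M\ge2$, in total dimension at least $3M$. The distortions are analytic and strictly increasing, but three of the original conditions are given up: surjective distortions, locally constant densities, and invertible blocks in the matrices. A variant with reducible components restores the third. Second, we keep all the original conditions, take dimension 6, and confine the slopes of the distortions to $[1/2,2]$. The worst-case sample size is then at least $\exp(c/\rho^2)$ for small $\rho$, where $\rho$ measures irreducibility through third moments. With known distortions, $O(1/\rho^2)$ samples suffice.

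## 1 Introduction

Independent Component Analysis (ICA) recovers independent scalar sources from their linear mixtures [2]. Post nonlinear ICA also allows an unknown distortion at each sensor [3, 4]. Independent Subspace Analysis (ISA) keeps the mixture linear but allows multidimensional sources [5]. For sources with finite covariance, its non-Gaussian components are unique, provided that they cannot be split further [6, 7].

Szabó et al. [1] combined the two extensions into PNL-ISA and gave a separability theorem for it. The theorem assumes, among other things, analytic bijections of the real line and densities that are somewhere locally constant. It is natural to ask whether separability holds for all smooth irreducible sources, and whether unknown distortions cost at most polynomially many extra samples.

The closest negative result that we know is due to Zhang and Hyvärinen [8]. They found non-separable post nonlinear mixtures of two scalar sources with special densities. Their mixtures are triangular, so one sensor observes a single source. On the positive side, Lyu and Fu [9] remove the distortions without independence and give finite-sample bounds, but they need more sensors than sources. Exponential sample lower bounds are known for noisy linear ICA with many more sources than sensors [10]. None of these results covers square systems in which every sensor mixes.

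For such systems we answer both questions in the negative.

- If the distortions need only be injective and analytic, smooth irreducible components are not determined by the observations. Neither are their number and dimensions (Theorem 1).
- For such distortions, the block condition of [1] does not guarantee that the nonlinearity is removed. This example uses reducible components, which [1] permits (Theorem 2).
- Under all hypotheses of [1], unknown distortions raise the worst-case sample size from at most quadratic to at least exponential in the inverse of an irreducibility margin (Theorem 3).

The construction draws on two known ideas. Hidden rotations produce spurious solutions in unrestricted nonlinear ICA [11], and the size of a lognormal vector can be independent of its shape [12]. Our contribution is to use the second to carry out the first with component-wise functions alone.

Section 2 fixes the model and recalls the theorem of [1]. Section 3 constructs the ambiguities, and Section 4 proves the sample bounds. Section 5 evaluates the Amari-index of a spurious solution. Section 6 concludes.

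## 2 The PNL-ISA Model

The observations are i.i.d. copies of

$$\mathbf x=\mathbf f(\mathbf A\mathbf s),\qquad \mathbf s=[\mathbf s_1;\dots;\mathbf s_M]\in\mathbb R^D. \tag{1}$$

The components $\mathbf s_m\in\mathbb R^{d_m}$ are independent, $\mathbf A\in Gl(D)$, and $\mathbf f$ is component-wise and injective. We write $*$ for transposition and $\mathbf 1$ for the vector of ones. Scalar functions act on vectors coordinate by coordinate. We use the following terms.

1. A component is *regular* if it has a $C^\infty$ density, connected support and finite moments of all orders.
2. A component is *irreducible* if no invertible linear map splits it into two nonempty independent groups of coordinates. In dimension at least 2, such a component is non-Gaussian.
3. $\mathbf A$ is *fully mixing* if each of its rows is nonzero on the columns of each component.
4. When all $d_m$ equal $d$, a matrix is *block mixing* if each block row contains two invertible $d\times d$ blocks. This is called 'mixing' in [1].

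The result that we examine is the following. Our proofs do not use it.

**Theorem A ([1, Theorem 1]).** *Let all components have dimension $d$, and let $\mathbf e=\mathbf W\mathbf h(\mathbf A\mathbf s)$ have independent components. Assume that*

- *(a) $\mathbf A,\mathbf W\in Gl(D)$ are block mixing;*
- *(b) $\mathbf s$ has finite covariance, a $C^2$ density and at most one Gaussian component;*
- *(c) $\mathbf h$ is component-wise, with injective analytic coordinate functions $\mathbb R\to\mathbb R$;*
- *(d) these functions are onto $\mathbb R$;*
- *(e) the densities of $\mathbf s$ and $\mathbf e$ each equal a nonzero constant on some open set.*

*Then $\mathbf h$ is affine, and $\mathbf e$ recovers $\mathbf s$ up to a permutation of the components and invertible affine maps within them.*

The last conclusion rests on uniqueness in linear ISA, so it should be read for irreducible components [6, 7].

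## 3 Ambiguities of PNL-ISA

Fix $\varepsilon>0$. For $N\ge2$ and $\mathbf z\in\mathbb R^N$ define

$$\varphi(t)=\frac{\exp(\varepsilon t)-1}{\varepsilon},\qquad \mathbf H_N=\frac{\mathbf I+\mathbf 1\mathbf 1^*}{N+1},\qquad \mathbf L(\mathbf z)=\frac1\varepsilon\ln\big[\mathbf H_N\exp(\varepsilon\mathbf z)\big].$$

The matrix $\mathbf H_N$ has positive entries and unit row sums. Its inverse $(N+1)\mathbf I-\mathbf 1\mathbf 1^*$ has no zero entry. The map $\mathbf L$ is a diffeomorphism onto an open set. Direct substitution gives

$$\mathbf H_N\,\varphi(\mathbf z+t\mathbf 1)=\varphi\big(\mathbf L(\mathbf z)+t\mathbf 1\big)\qquad(t\in\mathbb R). \tag{2}$$

Fix also a scalar variable $\eta$ with mean 0, variance 1 and third moment $\mu\ne0$. Its density is $C^\infty$, positive on a bounded open interval $\Omega$, and zero elsewhere.

The idea is visible in dimension 4. Take the sources $[\omega_k;\varphi(\omega_k+\eta_k)]$, $k=1,2$, with i.i.d. Gaussian $\omega_k$ and independent copies $\eta_k$ of $\eta$. Mix their second coordinates by $\mathbf H_2$. By (2) the result is $\varphi(\mathbf u+\sigma\mathbf 1)$, where $\sigma=(\omega_1+\omega_2)/2$ and $\mathbf u$ depends only on $\delta=\omega_1-\omega_2$ and the $\eta_k$. Thus $[\delta;\mathbf u]$ and $\sigma$ form a second system of independent sources. To eliminate the Gaussian source $\sigma$, we will run several copies in which every $\sigma$ is a combination of the $\delta$'s.

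Irreducibility will be read off from the supports.

**Lemma 1 (Faces of the Support).** *Let $\Psi$ be a diffeomorphism of $\mathbb R^n\times\mathbb R^N$ onto an open set $O\subseteq\mathbb R^{n+N}$ that keeps the first $n$ coordinates fixed. Let $\mathbf v=\Psi(\boldsymbol\gamma,\boldsymbol\eta)$, where $\boldsymbol\gamma$ is standard Gaussian and $\boldsymbol\eta$ is an independent vector of i.i.d. copies of $\eta$. Regard each $\eta_j$ as a function on $O$, and put*

$$F_j=\{\eta_j=\sup\Omega,\ \eta_l\in\Omega\text{ for }l\ne j\},\qquad \mathcal N_j=\operatorname{span}\{d\eta_j(p):p\in F_j\}.$$

*Then $\mathbf v$ has a $C^\infty$ density and connected support. If $V,V'$ are complementary nonzero spaces of linear forms whose values at $\mathbf v$ are independent, then each $\mathcal N_j$ lies in $V$ or in $V'$.*

*Proof.* The set $S=\Psi(\mathbb R^n\times\overline\Omega^N)$ is connected. It is closed, because $\overline\Omega$ is compact and $\Psi$ keeps $\boldsymbol\gamma$. The density is smooth on $O$ and vanishes off $S\subset O$, so it is smooth everywhere. Its support is $S$, which is the closure of its interior.

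In coordinates given by bases of $V$ and $V'$, independence gives $S=S_1\times S_2$. A point $p=(p_1,p_2)\in F_j$ lies on $\partial S$, so $p_1\in\partial S_1$ or $p_2\in\partial S_2$. Consider the first case. Then $\{p_1\}\times S_2\subseteq\partial S$, and $p_2$ is a limit of interior points $q$ of $S_2$. Near $p$, the boundary $\partial S$ is a level set of $\eta_j$. Hence $\eta_j(p_1,\cdot)$ is constant near each such $q$ close to $p_2$, that is, $d\eta_j(p_1,q)\in V$. By continuity $d\eta_j(p)\in V$. In the second case $d\eta_j(p)\in V'$.

The form $d\eta_j$ is continuous and never zero, and $F_j$ is connected. So the same case holds on all of $F_j$. $\square$

**Theorem 1 (Non-Separability with Irreducible Components).** *Let $M\ge2$ and*

$$D=d_1+d_2=d'_1+\dots+d'_M,\qquad d_k\ge M+1,\quad d'_m\ge3.$$

*There are sources $\mathbf s=[\mathbf s_1;\mathbf s_2]$ and $\mathbf e=[\mathbf e_1;\dots;\mathbf e_M]$, each with independent, regular, irreducible components of these dimensions, and fully mixing $\mathbf A,\mathbf A'\in Gl(D)$, such that*

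$$\mathbf A\mathbf s=\mathbf f(\mathbf A'\mathbf e). \tag{3}$$

*Here $D-M$ coordinate functions of $\mathbf f$ equal $\varphi$, and the others are the identity. No $\mathbf s_k$ is a measurable function of a single $\mathbf e_m$.*

*Proof.* **Dimensions.** Choose $n_1+n_2=M$ with $1\le n_k\le d_k-M$, which is possible since $D-2M\ge M$. Next choose a $2\times M$ table of positive integers $N_{km}$ with row sums $d_k-n_k$ and column sums $d'_m-1$. It exists because the row sums are at least $M$, the column sums are at least 2, and both add up to $D-M$.

**Gaussian variables.** Choose $\mathbf U=[\mathbf U_1,\mathbf U_2]\in SO(M)$, where $\mathbf U_k$ has $n_k$ columns, with two properties:

- any $n_k$ rows of $\mathbf U_k$ are linearly independent;
- $\mathbf R=\mathbf U\operatorname{diag}(\mathbf I_{n_1},-\mathbf I_{n_2})\mathbf U^*$ has no zero off the diagonal.

Each minor or entry in question is a polynomial that does not vanish identically on $SO(M)$. For a minor, take a suitable signed permutation. For $R_{ml}$, follow one by a rotation of $45^\circ$ in the $(m,l)$ plane. As $SO(M)$ is a connected analytic manifold, almost every $\mathbf U$ works.

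Let $\boldsymbol\gamma=[\boldsymbol\gamma_1;\boldsymbol\gamma_2]\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ be standard Gaussian. Define the $M$-vectors

$$\boldsymbol\omega_1=\mathbf U_1\boldsymbol\gamma_1,\qquad \boldsymbol\omega_2=-\mathbf U_2\boldsymbol\gamma_2,\qquad \boldsymbol\delta=\boldsymbol\omega_1-\boldsymbol\omega_2=\mathbf U\boldsymbol\gamma,\qquad \boldsymbol\sigma=\tfrac12(\boldsymbol\omega_1+\boldsymbol\omega_2)=\tfrac12\mathbf R\boldsymbol\delta .$$

**Sources.** Let $\boldsymbol\eta_{km}\in\mathbb R^{N_{km}}$ consist of independent copies of $\eta$, independent of $\boldsymbol\gamma$. Put

$$\begin{aligned}
\mathbf a_{km}&=\varphi(\boldsymbol\eta_{km}+\omega_{km}\mathbf 1), & \mathbf s_k&=[\boldsymbol\gamma_k;\mathbf a_{k1};\dots;\mathbf a_{kM}],\\
\mathbf u_m&=\mathbf L\big([\boldsymbol\eta_{1m}+\tfrac12\delta_m\mathbf 1;\ \boldsymbol\eta_{2m}-\tfrac12\delta_m\mathbf 1]\big), & \mathbf e_m&=[\delta_m;\mathbf u_m].
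\end{aligned}\tag{4}$$

The $\mathbf s_k$ are independent. So are the $\mathbf e_m$, because $\boldsymbol\delta$ is standard Gaussian. Every component has the form in Lemma 1 and is bounded by $C\exp(C|\boldsymbol\gamma|)$, so it is regular. For $l\neq m$, the variable $\boldsymbol\eta_{kl}$ is a nonconstant function of $\mathbf s_k$ and is independent of $\mathbf e_m$. This proves the last claim of the theorem.

**Mixtures.** Choose $\mathbf B\in Gl(M)$ so that $\mathbf B$ and $\mathbf B\mathbf U^*$ have no zero entry. Define $\mathbf x=[\mathbf x_0;\dots;\mathbf x_M]$ by

$$\mathbf x_0=\mathbf B\boldsymbol\gamma=\mathbf B\mathbf U^*\boldsymbol\delta,\qquad \mathbf x_m=\mathbf H_{d'_m-1}[\mathbf a_{1m};\mathbf a_{2m}]=\varphi(\mathbf u_m+\sigma_m\mathbf 1). \tag{5}$$

The last equality is (2), since $\omega_{1m}=\sigma_m+\delta_m/2$ and $\omega_{2m}=\sigma_m-\delta_m/2$.

The first expressions in (5) give $\mathbf x=\mathbf A\mathbf s$ with $\mathbf A$ invertible and fully mixing. The second ones give $\mathbf x=\mathbf f(\mathbf A'\mathbf e)$. The matrix $\mathbf A'$ is invertible, since $\mathbf A'\mathbf e$ determines first $\boldsymbol\delta$ and then each $\mathbf u_m$. It is fully mixing, because each coordinate of $\mathbf x_0$ involves every $\delta_l$, and $\sigma_m$ involves every $\delta_l$ with $l\ne m$.

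**Irreducibility of $\mathbf s_k$.** Suppose that $V,V'$ split $\mathbf s_k$ as in Lemma 1. For a coordinate $a_j$ of $\mathbf a_{km}$,

$$d\eta_j=\frac{da_j}{1+\varepsilon a_j}-d\omega_{km}.$$

On $F_j$ the denominator takes all positive values. Hence $\mathcal N_j=\operatorname{span}\{da_j,d\omega_{km}\}$, and each $d\omega_{km}$ lies in $V$ or $V'$.

There are $M\ge n_k+1$ forms $d\omega_{km}$ in a space of dimension $n_k$, and any $n_k$ of them are independent. If both $V$ and $V'$ contained some of them, choose $n_k+1$ that meet both. Their linear relation would split into two shorter relations, which is impossible. So all of them lie in $V$, say. Then every $\mathcal N_j$ lies in $V$. These spaces span all linear forms, so $V'=0$, a contradiction.

**Irreducibility of $\mathbf e_m$.** Write $\mathbf e_m=[\delta;\mathbf u]$ and $\mathbf z=\mathbf L^{-1}(\mathbf u)$. Then $\eta_j=z_j\mp\delta/2$, and both signs occur. With $\mathbf H=\mathbf H_{d'_m-1}$,

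$$d\eta_j=\sum_i w_i\,du_i\mp\tfrac12d\delta,\qquad w_i=\frac{(\mathbf H^{-1})_{ji}\exp(\varepsilon u_i)}{\sum_l(\mathbf H^{-1})_{jl}\exp(\varepsilon u_l)}.$$

On $F_j$ the vector $\mathbf z$ ranges over an open set: $\delta$ moves $z_j$, and the other $\eta_l$ move the other coordinates. So does $\mathbf u$. Since $\mathbf H^{-1}$ has no zero entry, $\mathbf w$ ranges over an open subset of the hyperplane $\sum_iw_i=1$. Therefore

$$\mathcal N_j=\Big\{\sum_ic_i\,du_i\mp\tfrac12\Big(\sum_ic_i\Big)d\delta:\ c_i\in\mathbb R\Big\}.$$

The two signs give two distinct hyperplanes. Both contain $du_1-du_2$, so they lie on the same side of any splitting. Together they span all linear forms, so no splitting exists. $\square$

The smallest instance has $M=2$ and all four dimensions equal to 3. Take $\mathbf U=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix}$ and $\mathbf B=\mathbf H_2$. Then $\delta_1=(\gamma_1-\gamma_2)/\sqrt2$ and $\delta_2=(\gamma_1+\gamma_2)/\sqrt2$. After reordering the sensors,

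$$\mathbf s_1=\begin{bmatrix}\gamma_1\\ \varphi(\eta_{11}+\gamma_1/\sqrt2)\\ \varphi(\eta_{12}+\gamma_1/\sqrt2)\end{bmatrix},\quad
\mathbf s_2=\begin{bmatrix}\gamma_2\\ \varphi(\eta_{21}+\gamma_2/\sqrt2)\\ \varphi(\eta_{22}-\gamma_2/\sqrt2)\end{bmatrix},\quad
\mathbf A=\frac13\begin{bmatrix}2\mathbf I&\mathbf I\\ \mathbf I&2\mathbf I\end{bmatrix}. \tag{6}$$

Here $\mathbf A$ is block mixing, but $\mathbf A'$ is not. If reducible components are allowed, block mixing can be imposed on both sides.

**Theorem 2 (Non-Separability with Block Mixing Matrices).** *For $d=3$ and $M=4$, there are $\mathbf s,\mathbf A,\mathbf W$ and a non-affine $\mathbf h$ satisfying (a)–(c) such that $\mathbf e=\mathbf W\mathbf h(\mathbf A\mathbf s)$ has independent components. The matrix $\mathbf W^{-1}$ is also block mixing. All components of $\mathbf s$ and $\mathbf e$ are regular and non-Gaussian, though not all are irreducible.*

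*Proof.* Let $\delta,\gamma_1,\gamma_2$ be standard Gaussian and let $\eta_1,\eta_2,\theta_1,\dots,\theta_7$ be copies of $\eta$, all independent. Put

$$\sigma=\frac{\gamma_1+\gamma_2}{2\sqrt2},\qquad \omega_1=\sigma+\frac\delta2,\qquad \omega_2=\sigma-\frac\delta2 .$$

The jointly Gaussian variables $\omega_1,\omega_2,\gamma_1-\gamma_2$ are uncorrelated, hence independent. With $a_k=\varphi(\eta_k+\omega_k)$ and $\mathbf u=\mathbf L([\eta_1+\delta/2;\eta_2-\delta/2])$, define

$$\begin{aligned}
\mathbf s_1&=[\delta;\mathbf u], & \mathbf s_2&=[\gamma_1;\theta_1;\theta_2], & \mathbf s_3&=[\gamma_2;\theta_3;\theta_4], & \mathbf s_4&=[\theta_5;\theta_6;\theta_7],\\
\mathbf e_1&=[a_1;\omega_1;\theta_1], & \mathbf e_2&=[a_2;\omega_2;\theta_2], & \mathbf e_3&=[\gamma_1-\gamma_2;\theta_3;\theta_4], & \mathbf e_4&=\mathbf s_4 .
\end{aligned}$$

Each line consists of independent regular components. None has full support, so none is Gaussian.

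Let $\mathbf v=[\delta;\gamma_1;\gamma_2;\boldsymbol\theta]$ and $\mathbf v'=[\omega_1;\omega_2;\gamma_1-\gamma_2;\boldsymbol\theta]$, so that $\mathbf v=\mathbf C\mathbf v'$ with $\mathbf C\in Gl(10)$. Take a generic $\mathbf B\in Gl(10)$, for which all minors of $\mathbf B$, $\mathbf{BC}$ and $(\mathbf{BC})^{-1}$ are nonzero. Define the matrices by

$$\mathbf A\mathbf s=[\mathbf u+\sigma\mathbf 1;\ \mathbf B\mathbf v],\qquad \mathbf W^{-1}\mathbf e=\big[\mathbf H_2[a_1;a_2];\ \mathbf{BC}\mathbf v'\big].$$

Let $\mathbf h$ be $\varphi$ on the first two sensors and the identity on the other ten. By (2), $\mathbf h(\mathbf A\mathbf s)=\mathbf W^{-1}\mathbf e$.

Arrange the sensors in four groups of three, with one nonlinear sensor in group 1 and the other in group 2. Consider these blocks:

- in $\mathbf A$, the blocks $(i,2)$ and $(i,3)$ for every $i$;
- in $\mathbf W$ and $\mathbf W^{-1}$, the blocks $(i,j)$ with $i,j\in\{1,2\}$ or $i,j\in\{3,4\}$.

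If the sensor group of such a block is linear, its determinant is a $3\times3$ minor of $\mathbf B$, $\mathbf{BC}$ or $(\mathbf{BC})^{-1}$. Otherwise the block has a row with exactly one nonzero entry, whose cofactor is a $2\times2$ minor of one of these matrices up to sign. All the listed blocks are therefore invertible. $\square$

Thus (d) and (e) cannot both be deleted from Theorem A.

## 4 Sample Complexity

We now restore all the hypotheses. Call a vector *white* if it has mean zero and identity covariance. For a white $\mathbf v\in\mathbb R^3$, let $\mathbf K_l=E[v_l\mathbf v\mathbf v^*]$ and define the *irreducibility margin*

$$\rho(\mathbf v)=\min_{|\mathbf t|=1}\Big(\sum_l\big|(\mathbf I-\mathbf t\mathbf t^*)\mathbf K_l\mathbf t\big|^2\Big)^{1/2}. \tag{7}$$

It is invariant under rotations. A reducible $\mathbf v$ has a direction $\mathbf t$ independent of its orthogonal complement, and then $\rho(\mathbf v)=0$.

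Let $\mathcal C(\rho,\Lambda)$ be the class of models (1) with $d=3$ and $M=2$ that have these properties.

1. The source $\mathbf s$ is white, $E|\mathbf s|^6\le\Lambda$, and both components have margin at least $\rho$. Its density is $C^\infty$ and equals a nonzero constant on some open set.
2. $\mathbf A$ and $\mathbf A^{-1}$ are block mixing and have norm at most $\Lambda$. Each row of $\mathbf A$ has norm at least $1/\Lambda$ on each component.
3. Each $f_i$ is analytic on $\mathbb R$, with $1/2\le f_i'\le2$.

Any two models in this class satisfy (a)–(e), with $\mathbf W$ the inverse mixing matrix of the second model and $\mathbf h$ the first distortion followed by the inverse of the second.

An estimator turns $T$ samples into an arbitrary measurable map $\hat{\mathbf s}=[\hat{\mathbf s}_1;\hat{\mathbf s}_2]:\mathbb R^6\to\mathbb R^3\times\mathbb R^3$. Its loss is measured on a fresh observation and ignores the ambiguities of linear ISA:

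$$\ell(\hat{\mathbf s})=\min_\pi\sum_{m=1}^2\inf_{\mathbf C,\mathbf p}E\big|\mathbf s_m-\mathbf C\hat{\mathbf s}_{\pi(m)}(\mathbf x)-\mathbf p\big|^2\in[0,6],$$

where $\pi$ runs over the two permutations.

**Theorem 3 (The Cost of Unknown Distortions).** *There are absolute constants $\Lambda_0,c>0$ and $\rho_0\in(0,1]$ such that the following hold for $\Lambda\ge\Lambda_0$ and $0<\rho\le\rho_0$.*

*(i) If $\mathbf f$ is known, some estimator has $E\ell\le C(\Lambda)/(T\rho^2)$ throughout $\mathcal C(\rho,\Lambda)$.*

*(ii) If $\mathbf f$ is unknown and $T\le\exp(c/\rho^2)$, every estimator has $E\ell\ge1/3$ for some model in $\mathcal C(\rho,\Lambda)$.*

*Proof of (i).* We use joint block diagonalization, as in [6]. Norms are Frobenius norms, and $C$ depends only on $\Lambda$.

We observe $\mathbf y=\mathbf f^{-1}(\mathbf x)=\mathbf A\mathbf s$. Let $\Delta$ be the total error of its empirical second and third moments, so $E\Delta^2\le C/T$. Let $\boldsymbol\Sigma$ and $\hat{\boldsymbol\Sigma}$ be the true and empirical second moment matrices. Let $\mathbf K_l$ be the third moment matrices of $\boldsymbol\Sigma^{-1/2}\mathbf y$, and $\hat{\mathbf K}_l$ the empirical ones of $\hat{\boldsymbol\Sigma}^{-1/2}\mathbf y$.

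Choose an orthogonal projection $\mathbf P$ of rank 3 that minimizes $\sum_l\|\mathbf P\hat{\mathbf K}_l-\hat{\mathbf K}_l\mathbf P\|^2$. Output the coordinates of $\hat{\boldsymbol\Sigma}^{-1/2}\mathbf y$ in its range and its kernel. If $\hat{\boldsymbol\Sigma}$ is singular, output zero.

It suffices to prove $\ell\le C\Delta^2/\rho^2$. Since $\ell\le6$, we may assume that $\Delta$ is below a small constant. Then $\hat{\boldsymbol\Sigma}^{-1/2}$ and $\hat{\mathbf K}_l$ have errors at most $C\Delta$.

Rotate coordinates so that $\boldsymbol\Sigma^{-1/2}\mathbf y=\mathbf s$. Each $\mathbf K_l$ is now supported on the diagonal block containing $l$, so it commutes with the true projections. By minimality,

$$\tau^2:=\sum_l\|\mathbf P\mathbf K_l-\mathbf K_l\mathbf P\|^2\le C\Delta^2.$$

For $l$ in the first block, the two upper blocks of the commutator are $\mathbf P_{11}\mathbf K_l-\mathbf K_l\mathbf P_{11}$ and $-\mathbf K_l\mathbf P_{12}$. By (7), $\sum_l|\mathbf K_l\mathbf t|^2\ge\rho^2|\mathbf t|^2$ on this block. Hence $\|\mathbf P_{12}\|\le\tau/\rho$.

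Let $b$ be the difference between the extreme eigenvalues of $\mathbf P_{11}$. One of them, $\lambda$, is at distance at least $b/2$ from the other two eigenvalues. For its unit eigenvector $\mathbf t$,

$$|(\mathbf P_{11}\mathbf K_l-\mathbf K_l\mathbf P_{11})\mathbf t|=|(\mathbf P_{11}-\lambda\mathbf I)\mathbf K_l\mathbf t|\ge\tfrac b2\,|(\mathbf I-\mathbf t\mathbf t^*)\mathbf K_l\mathbf t| .$$

Thus $b\le2\tau/\rho$, and the same holds for $\mathbf P_{22}$.

So $\mathbf P$ is within $C\tau/\rho$ of a matrix $\operatorname{diag}(\lambda_1\mathbf I,\lambda_2\mathbf I)$. Its eigenvalues are $1,1,1,0,0,0$, so by Weyl's inequality it is within $C\Delta/\rho$ of a true projection. This gives $\ell\le C\Delta^2/\rho^2$. $\square$

*Proof of (ii).* We apply Le Cam's two-point method [13] to the two representations of example (6), with $\varepsilon$ small.

**Step 1: the margins are at least of order $\varepsilon$.** Taylor expansion gives

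$$\varphi(t)=t+\tfrac\varepsilon2t^2+O(\varepsilon^2),\qquad \mathbf H_2^{-1}\mathbf L(\mathbf z)=\mathbf z+\tfrac\varepsilon9(z_1-z_2)^2\mathbf 1+O(\varepsilon^2).$$

For the random arguments in (4), the remainders are $O(\varepsilon^2)$ in every $L^p$, $p<\infty$. After an invertible linear map that does not depend on $\varepsilon$, each of $\mathbf s_1,\mathbf s_2,\mathbf e_1,\mathbf e_2$ therefore has the form

$$[\zeta_0;\ \zeta_1+\varepsilon q_1(\boldsymbol\zeta);\ \zeta_2+\varepsilon q_2(\boldsymbol\zeta)]+O(\varepsilon^2). \tag{8}$$

Here $\boldsymbol\zeta=(\gamma_k,\eta_{k1},\eta_{k2})$ for $\mathbf s_k$, and $\boldsymbol\zeta=(\delta_m,\eta_{1m},\eta_{2m})$ for $\mathbf e_m$. The $q_j$ are quadratic forms. Their coefficient $\beta$ of $\zeta_0^2$ is $1/4$ for $\mathbf s_k$ and $1/9$ for $\mathbf e_m$.

Center (8) and multiply by the inverse square root of its covariance, which is $\mathbf I+O(\varepsilon)$. Call the resulting white components $\tilde{\mathbf s}_k$ and $\tilde{\mathbf e}_m$. Index their coordinates by $0,1,2$, and let $\mathbf E_{jj}$ be the diagonal matrix units. For $j=1,2$, their third moments satisfy

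$$\mathbf K_j=\mu\mathbf E_{jj}+O(\varepsilon),\qquad \mathbf K_0=O(\varepsilon),\qquad (\mathbf K_0)_{0j}=2\beta\varepsilon+O(\varepsilon^2).$$

The last formula uses $\operatorname{Cov}(\zeta_0^2,q_j)=2\beta$. Whitening changes this entry only by $O(\varepsilon^2)$, because every third moment of $\boldsymbol\zeta$ with an index 0 vanishes.

Suppose that the margin were $o(\varepsilon)$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which a minimizer in (7) converges to $\mathbf t$ and $\mathbf K_0/\varepsilon$ converges to a symmetric matrix $\mathbf K$. Then $\mathbf t$ is an eigenvector of $\mathbf E_{11}$, $\mathbf E_{22}$ and $\mathbf K$. The first two force it to be a coordinate vector up to sign. But $K_{01}=K_{02}=2\beta\ne0$, so no coordinate vector is an eigenvector of $\mathbf K$. Hence all four margins are at least $2c_0\varepsilon$ for small $\varepsilon$, with a constant $c_0>0$.

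**Step 2: two models with bounded slopes.** Rewrite the two sides of (3) in terms of $\tilde{\mathbf s}$ and $\tilde{\mathbf e}$, absorbing the means as shifts in the distortions. As $\varepsilon\to0$, the sixth moments stay bounded, and both matrices converge to invertible fully mixing matrices. So the bounds involving $\Lambda$ hold with room to spare for some absolute $\Lambda_0$.

In the second model replace $\varphi$ by the function $\bar\varphi$ with $\bar\varphi(0)=0$ whose derivative is $\exp(\varepsilon t)$ clipped to $[1/2,2]$. The two functions agree for $|t|\le(\ln2)/\varepsilon$.

Each coordinate of $\mathbf L(\mathbf z)$ lies between the extreme coordinates of $\mathbf z$. So each coordinate of $\mathbf u_m+\sigma_m\mathbf 1$ has absolute value at most $|\boldsymbol\gamma|+C$. For small $\varepsilon$, the two models therefore give the same $\mathbf x$ on the event $|\boldsymbol\gamma|\le1/(2\varepsilon)$. Since $\boldsymbol\gamma\in\mathbb R^2$, this event fails with probability $\exp(-1/(8\varepsilon^2))$. Let $Z$ be the closure of the set of values of $\mathbf x$ on the event. It is compact.

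For $k,m\in\{1,2\}$ consider five functions of $\mathbf x$:

- the constant 1;
- the three coordinates of $\tilde{\mathbf s}_k$, computed by inverting the first model;
- the coordinate of $\tilde{\mathbf e}_m$ that approximates $\eta_{3-k,m}$, computed by inverting the second model.

On the event above they are within $O(\varepsilon)$ in $L^2$ of the orthonormal variables $1,\gamma_k,\eta_{k1},\eta_{k2},\eta_{3-k,m}$. Let $p_1,p_2$ be the densities of $\mathbf x$ in the two models, and let $\nu$ be the measure with density $\min(p_1,p_2)$ on $Z$. The Gram matrix of the five functions in $L^2(\nu)$ tends to $\mathbf I$ as $\varepsilon\to0$.

**Step 3: entering the class.** Fix a small $\varepsilon$ and make three perturbations.

- Convolve $\bar\varphi$ with a narrow Gaussian kernel. It becomes analytic, and its slope stays in $[1/2,2]$.
- Perturb both matrices so that all their blocks, and those of their inverses, are invertible.
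- Mix each component density with a small weight of a fixed smooth, compactly supported, flat-topped density placed outside its support. Then whiten again.

As the perturbations tend to zero, the moments and margins converge. The inverse maps of the two models converge uniformly on $Z$. The densities $p_1,p_2$ converge pointwise, hence in $L^1$ by Scheffé's lemma. For small enough perturbations we get two models in $\mathcal C(c_0\varepsilon,\Lambda_0)$ with

$$\operatorname{TV}(p_1,p_2)\le2\exp\big(-1/(8\varepsilon^2)\big),$$

and with all four Gram matrices at least $0.9\,\mathbf I$.

**Step 4: no output fits both models.** Fix a map $\hat{\mathbf s}$, with losses $\ell_1,\ell_2$ in the two models. The optimal permutations match $\hat{\mathbf s}_1$ to some component $k$ of the first model and some component $m$ of the second. Let $\psi_1,\dots,\psi_5$ be the corresponding five functions.

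Let $\mathcal V$ be the space of scalar affine functions of $\hat{\mathbf s}_1$ that belong to $L^2(\nu)$. It contains 1 and has dimension at most 4. So some combination $\sum_i\alpha_i\psi_i$ with $\sum_i\alpha_i^2=1$ is orthogonal to $\mathcal V$. The Cauchy–Schwarz inequality gives

$$0.9\le\Big\|\sum_i\alpha_i\psi_i\Big\|_{L^2(\nu)}^2\le\sum_i\operatorname{dist}_{L^2(\nu)}(\psi_i,\mathcal V)^2\le\ell_1+\ell_2 .$$

The last inequality holds because $\nu$ is dominated by both laws of $\mathbf x$.

Integrate this against the minimum of the two joint densities of the $T$ samples. For every estimator,

$$E_1\ell_1+E_2\ell_2\ge0.9\,\big[1-2T\exp\big(-1/(8\varepsilon^2)\big)\big].$$

Take $\varepsilon=\rho/c_0$ and $c=c_0^2/16$. For small $\rho$ and $T\le\exp(c/\rho^2)$, the right side exceeds $2/3$. So one of the two risks is at least $1/3$. $\square$

In $\mathcal C(\rho,\Lambda)$, block mixing and local constancy are qualitative requirements, as they are in Theorem A. The class puts no lower bound on the block determinants or on the mass of the flat region, and Step 3 uses this freedom.

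## 5 Illustration

We evaluate the exact example (6), for any $\varepsilon>0$, with the performance measure of [1]. The observation $\mathbf x=\mathbf A\mathbf s$ is a well-conditioned linear ISA mixture. Yet the mirror structure $\mathbf W\mathbf g(\mathbf x)$, with $\mathbf W=(\mathbf A')^{-1}$ and $\mathbf g=\mathbf f^{-1}$ on the range of the data, returns the independent components $\mathbf e_1,\mathbf e_2$.

Let $\mathbf G=[\mathbf G_{mk}]$ be the matrix of the linear regression of $\mathbf e$ on $\mathbf s$. Let $g_{mk}$ be the sum of the absolute values of the entries of $\mathbf G_{mk}$. For two components, the Amari-index is

$$r(\mathbf G)=\frac14\left[\sum_m\Big(\frac{\sum_kg_{mk}}{\max_kg_{mk}}-1\Big)+\sum_k\Big(\frac{\sum_mg_{mk}}{\max_mg_{mk}}-1\Big)\right]\in[0,1].$$

The substitution $\gamma_2\mapsto-\gamma_2$, $\eta_{k1}\leftrightarrow\eta_{k2}$ preserves the joint law. It exchanges $\mathbf e_1$ with $\mathbf e_2$ and acts on each $\mathbf s_k$ by a signed permutation. Hence $g_{1k}=g_{2k}$. These numbers are positive, since $\delta_m$ is correlated with $\gamma_k$.

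The scale of $\mathbf s_2$ can be absorbed in $\mathbf A$, so we may choose it to make $g_{11}=g_{12}$. Then all four $g_{mk}$ are equal and $r(\mathbf G)=1$. An output with exactly independent components can thus have the worst possible Amari-index.

## 6 Conclusions

With injective analytic distortions, PNL-ISA has ambiguities that linear ISA does not have. Smoothness, irreducibility and full mixing determine neither the components nor their number. Hypotheses (d) and (e) of Theorem A cannot both be removed. Even when every hypothesis is kept and the distortions are bi-Lipschitz, the worst-case sample size is at least exponential in $1/\rho^2$, against at most linear in $1/\rho^2$ for known distortions.

Our examples do not decide whether (e) alone can be removed. They also leave open whether an exact ambiguity exists when all components are irreducible and both models are block mixing.
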